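# Hidden and Detectable Decision Dependence in Newsvendor-Type Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who repeatedly orders a quantile of the empirical demand distribution may be unaware that demand depends on the order quantity. It is known that such a process can converge to a poor decision at which the data seem to confirm the decision maker's model. We ask which forms of dependence can stay hidden from every statistical test when the decision maker never experiments. We first give an integral test that decides whether the data can imitate a given independent sequence. It needs only an absolute continuity condition. We then consider families of positive densities that depend smoothly on the decision. The dependence is hidden if the decisions converge to a fixed point at which it vanishes to first order. It is also hidden if they converge inside an interval on which, after a change of scale, demand equals the order plus asymmetric Laplace noise. If a certain boundary set is countable, these are the only cases, and in all others a single sequential rank test detects the dependence with probability one. In the additive Laplace model the dependence is hidden even though each additional unit ordered would earn the full profit margin.

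## 1 Introduction

### 1.1 Quantile Decisions that Affect the Data

A newsvendor with critical ratio $\gamma\in(0,1)$ orders the $\gamma$-quantile of the demand distribution. That distribution is estimated from past demand, which may have been influenced by past orders. Three examples show the range of possibilities.

**Discrete Demand** Demand takes finitely many values. If the orders converge, then they are eventually constant, and later observations carry no information about the effect of the order.

**Linear Response** Demand is $a+\rho q+Z$, where $q$ is the order, $\rho\neq0$, and $Z$ is normal. Here the orders keep fluctuating because of sampling error. These fluctuations act as an unplanned experiment, although a shrinking one.

**Self-Fulfilling Demand** Demand is $q+Z$, where the $\gamma$-quantile of $Z$ is zero. Every order achieves the intended service level, and demand follows the order one for one.

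In each case the decision maker believes that demands are independent and identically distributed (i.i.d.). We ask whether the data will ever refute that belief. In the second example they will. In the third they will if $Z$ is normal or logistic, but not if $Z$ has the asymmetric Laplace density

$$\lambda(z):=\gamma\bar\gamma\,e^{-\ell(z)},\qquad \ell(z):=\gamma z^++\bar\gamma z^-,\qquad \bar\gamma:=1-\gamma. \tag{1}$$

Note that $\ell$ is the newsvendor's own mismatch cost. We write $\Lambda$ for the distribution function of $\lambda$, so that $\Lambda(0)=\gamma$.

### 1.2 Iterative Decision Process

We use the model of Lee et al. (2009). Let $\{G(q,\cdot):q\in\mathbb R\}$ be a measurable family of distribution functions, and let $r_n:=\lceil\gamma n\rceil$.

**Iterative decision process (IDP)**

Initialization: Fix $q_0\in\mathbb R$.

For $n=0,1,2,\ldots$:

Step 1: Observe $X_{n+1}$, whose conditional distribution given the past is $G(q_n,\cdot)$.

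Step 2: Form the empirical distribution $\hat H_{n+1}$ of $X_1,\ldots,X_{n+1}$.

Step 3: Let $q_{n+1}$ be the smallest $\gamma$-quantile of $\hat H_{n+1}$.

Thus $q_n=X_{r_n:n}$, where $X_{i:n}$ is the $i$th smallest of the first $n$ observations. We write $P_G$ for the law of $(X_1,X_2,\ldots)$, and $F^\infty$ for the law of an i.i.d. sequence with distribution $F$. A point $\theta$ is a *fixed point* if it is the unique $\gamma$-quantile of $G(\theta,\cdot)$.

### 1.3 Detection of Modeling Error

Following the work of Cooper et al. (2006) on the spiral-down effect, Lee et al. (2009) prove that the IDP converges for finitely supported demand under contraction or monotonicity conditions. They also show that the fixed point can be arbitrarily bad. In their conclusions they use a scatter plot to suggest that the dependence is hard to detect, but they give no result on detection. Convergence of related processes is studied by Alon et al. (2016) for quantiles, by Esponda et al. (2021) for misspecified Bayesian learning, and by Perdomo et al. (2020) under the name of performative prediction.

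Methods for detecting feedback usually rely on outside variation. Wager et al. (2014) add noise to the predictions, and Gower-Winter and Krempl (2026) use interventions. Cheng et al. (2023) do not intervene, but they use independent trajectories of a Markov system with exogenous shocks. We have one trajectory, along which the variation in the decisions may die out. The closest precedent is Lai and Robbins (1981), who show that a regression slope can be estimated consistently from the iterates of a stochastic approximation scheme. Sequential rank tests of the i.i.d. hypothesis are surveyed by Vovk (2021).

Drawing each observation from a model fitted to the earlier ones is also the basis of predictive resampling (Fong et al., 2023; Fong and Yiu, 2024; Garelli et al., 2024). That literature studies limits of the estimates and of the conditional distributions. Our question concerns absolute continuity of the law of the whole sequence. Two known facts lie behind the role of (1). The sample quantile is a maximum likelihood estimator for (1) and for related families (Koenker and Machado, 1999; Komunjer, 2005). Also, in exponential families, plug-in and Bayesian predictions have nearly the same cumulative logarithmic loss on i.i.d. data from the family (Grünwald and de Rooij, 2005). To our knowledge, the forms of dependence that escape detection have not been characterized before.

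### 1.4 Goals of the Paper

We obtain three results.

1. For any $F$ that is absolutely continuous with respect to every $G(q,\cdot)$, an integral test decides whether $F^\infty$ is absolutely continuous or singular with respect to $P_G$ (Theorem 1). No continuity is assumed.
2. For self-fulfilling demand with noise (1), $P_G$ has the same null sets as a mixture of i.i.d. laws (Theorem 2).
3. For smooth families of positive densities, the dependence is hidden when the decisions converge to a fixed point where it vanishes to first order, or converge inside an interval of rescaled Laplace form. If a certain boundary set is countable, one sequential rank test detects it in all other cases (Theorem 3). The test does not depend on $G$. We prove its existence, but give no bound on its stopping time.

Section 2 defines detectability and proves the integral test. Section 3 treats smooth families. Section 4 compares detectability with lost profit in the location model, and Section 5 concludes.

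## 2 Detectability Issues

### 2.1 Hidden and Exposed Dependence

The decisions are functions of the observations, so a test needs only the latter. A *test of level $\alpha$* is a Borel set $R\subset\mathbb R^{\mathbb N}$, the rejection region, with $F^\infty(R)\le\alpha$ for every $F$. It is *sequential* if $R=\{\tau<\infty\}$ for a stopping time $\tau$.

**Definition 1** *The dependence is* exposed *on an event $B$ if for each $\alpha>0$ there is a sequential test $R$ of level $\alpha$ with $P_G(B\setminus R)=0$. It is* hidden *on $B$ if $P_G(\,\cdot\cap B)$ is absolutely continuous with respect to a mixture of i.i.d. laws.*

A test of level $\alpha$ has probability at most $\alpha$ under every such mixture. Hence, if the dependence is hidden on $B$, then $\sup_RP_G(R\cap B)\to0$ as $\alpha\to0$, where the supremum is over all tests of level $\alpha$. This includes tests that see the entire infinite sequence and are designed with knowledge of $G$. If the dependence is hidden on each of countably many events, then it is hidden on their union.

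Let $d^2(F,F'):=1-\int\sqrt{dF\,dF'}$ denote the squared Hellinger distance. We use the following result of Kabanov et al. (1977); see also Shiryaev (1996, Chapter VII, Section 6).

**Hellinger criterion** *Let $P$ and $Q$ be laws on $\mathbb R^{\mathbb N}$ with $P\ll Q$ on the first $n$ coordinates for each $n$. Let $d_n$ be the Hellinger distance between their conditional distributions of $X_{n+1}$ given $X_1,\ldots,X_n$. Then the restriction of $P$ to $\{\sum d_n^2<\infty\}$ is absolutely continuous with respect to $Q$, and its restriction to the complement is singular.*

### 2.2 An Integral Test

Let $U_1,U_2,\ldots$ be i.i.d. uniform on $(0,1)$, let $V_n:=U_{r_n:n}$, and let $\delta(u):=|u-\gamma|$. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 1** *Let $h:(0,1)\to[0,1]$ be Borel, and let*

$$J(h):=\int_0^1\frac{\min\{h(u),\delta(u)\}}{\delta(u)^3}\,du. \tag{2}$$

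*Then $\sum_nh(V_n)$ converges w.p.1 if $J(h)<\infty$, and diverges w.p.1 if $J(h)=\infty$.*

**Proof**

Let $\varphi_n$ be the beta density of $V_n$. By Stirling's formula, there is an $n_0\ge8$ such that

$$\varphi_n(u)\le C\sqrt n\,e^{-cn\delta(u)^2}\ \text{ for all }n,u,\qquad \varphi_n(u)\ge c\sqrt n\ \text{ if }n\ge n_0,\ \delta(u)\le n^{-1/2}. \tag{3}$$

We take $n_0$ so large that $n_0^{-1/2}<\min\{\gamma,\bar\gamma\}$.

Suppose that $J(h)<\infty$, and let $B:=\{h>\delta\}$. By (3), $\sum_n\varphi_n\le C\delta^{-3}$, so $\sum_nh(V_n)\mathbb I_{\{V_n\notin B\}}$ has finite mean. It remains to show that $V_n\in B$ only finitely often.

Condition on $U_i=u$. If $V_n=u$ for some $n\ge i$, then the number of the other $n-1$ variables below $u$ differs from its mean by at least $(n-1)\delta(u)-1$. By the maximal inequality for Hoeffding's exponential supermartingale, with parameter $\pm4\delta(u)$, this event has probability at most $2e^{4-2(i-1)\delta(u)^2}$. Summing over $i$, the expected number of points $U_i\in B$ that are ever visited by $(V_n)$ is at most $C\int_B\delta^{-2}\le CJ(h)$. Each such point is visited finitely often, because $V_n\to\gamma$.

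Now suppose that $J(h)=\infty$. We may replace $h$ by $\min\{h,\delta\}$. Let

$$h_n:=h\,\mathbb I_{\{\delta\le n^{-1/2}\}},\qquad a_n:=\sqrt n\int_0^1h_n,\qquad s_N:=\sum_{n\le N}a_n,\qquad W_N:=\sum_{n=n_0}^Nh_n(V_n).$$

Fubini's theorem gives $s_N\to\infty$, and (3) gives $ca_n\le\mathbb E h_n(V_n)\le Ca_n$ for $n\ge n_0$.

Let $n_0\le m<n$, and write $V_m=U_{K:n}$. The rank $K$ is independent of the order statistics of $U_1,\ldots,U_n$. Given $V_m=v$, the variable $K-r_m$ is binomial with parameters $n-m$ and $v$. Each of its point probabilities has integral $1/(n-m+1)$ over $v$, and is at most $C[(n-m)v(1-v)]^{-1/2}$. Together with (3), this gives

$$\max_j\mathbb P(K=j)\le C\min\left\{\frac{\sqrt m}{n-m},\frac1{\sqrt{n-m}}\right\}\le C\sqrt{\frac m{n(n-m)}}.$$

Given $V_n=v$ with $\delta(v)\le n^{-1/2}$, the other points are uniform on $(0,v)$ or on $(v,1)$. Hence the conditional mean of $\sum_{i\le n}h_m(U_i)$ is at most $n^{-1/2}+Cna_m/\sqrt m$. It follows that

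$$\mathbb E[h_m(V_m)h_n(V_n)]\le Ca_n\left(\frac1{\sqrt{n(n-m)}}+a_m\sqrt{\frac n{n-m}}\right). \tag{4}$$

We sum the bracket over $m$. Its first term contributes at most 2. Its second term contributes at most $\sqrt2s_n$ over $m\le n/2$. For $m>n/2$, we have $a_m\le2a_l$ for every $l\in[n/4,n/2]$, because $a_m/\sqrt m$ is nonincreasing. Thus $a_m\le Cs_n/n$, and these $m$ contribute at most $Cs_n$.

Therefore $\mathbb EW_N^2\le C(s_N+s_N^2)$, while $\mathbb EW_N\ge c(s_N-s_{n_0})$. By the Paley–Zygmund inequality, $\sum h(V_n)=\infty$ with positive probability. This event is invariant under finite permutations of the $U_i$, so the Hewitt–Savage law completes the proof. □

**Theorem 1** *Let $F$ be a distribution with $F\ll G(q,\cdot)$ for all $q$, and let $h(u):=d^2\big(G(F^{-1}(u),\cdot),F\big)$. If $J(h)<\infty$, then $F^\infty\ll P_G$, and the dependence is hidden on an event of positive probability. If $J(h)=\infty$, then $F^\infty$ and $P_G$ are mutually singular.*

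**Proof**

Under $F^\infty$ we may take $X_i=F^{-1}(U_i)$, and then $q_n=F^{-1}(V_n)$. Apply Lemma 1 and the Hellinger criterion with $P=F^\infty$ and $Q=P_G$. In the first case the dependence is hidden on $\{dF^\infty/dP_G>0\}$. □

**Remark:** Let $F=G(\theta,\cdot)$ for a fixed point $\theta$. If all the $G(q,\cdot)$ have the same finite support, then $h$ vanishes near $\gamma$, so $J(h)<\infty$. Suppose instead that $F$ has a positive continuous density near $\theta$, and that $d(G(q,\cdot),F)$ is of exact order $|q-\theta|^\beta$. Then $J(h)=\infty$ if and only if $\beta\le1$. Ordinary smooth dependence, with $\beta=1$, is thus the borderline case.

Theorem 1 compares $P_G$ with one i.i.d. law at a time. When the limit of the decisions is random, $P_G$ can be singular to every i.i.d. law and still be equivalent to a mixture of them. The next section determines when this occurs.

## 3 Detectability for Smooth Families

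### 3.1 Flat Points and Laplace Points

**Assumption 1** *Each $G(q,\cdot)$ has a density $g(q,\cdot)$, and $g$ is positive and continuous on $\mathbb R^2$. For each $\theta$ there are $\eta\in(0,1]$ and $s_\theta\in L^2(G(\theta,\cdot))$ such that, as $q\to\theta$,*

$$\left\|\sqrt{g(q,\cdot)}-\sqrt{g(\theta,\cdot)}\left(1+\tfrac12(q-\theta)s_\theta\right)\right\|_{L^2(\mathbb R)}=O(|q-\theta|^{1+\eta}).$$

This is differentiability in quadratic mean, with a rate. It holds for demand $\mu(q)+Z$ when $\mu$ is twice continuously differentiable and $Z$ is normal, logistic or asymmetric Laplace. In the last case one can take $\eta=1/2$. Quantiles and ranks commute with increasing transformations, so the results also cover demand on $(0,\infty)$ when the assumption holds on the logarithmic scale.

Under Assumption 1, the fixed points are the solutions of $G(\theta,\theta)=\gamma$. Moreover, the derivative $\dot G(\theta,x):=\partial_qG(q,x)|_{q=\theta}$ exists, equals $\int_{-\infty}^xs_\theta(y)g(\theta,y)\,dy$, and is continuous in $x$.

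**Definition 2** *A fixed point $\theta$ is* flat *if $\dot G(\theta,x)=0$ for all $x$. It is a* Laplace point *if*

$$\dot G(\theta,x)=-g(\theta,\theta)\min\left\{\frac{G(\theta,x)}\gamma,\frac{1-G(\theta,x)}{\bar\gamma}\right\}\quad\text{for all }x. \tag{5}$$

*The sets of flat points and of Laplace points are denoted by $\mathcal Z$ and $\mathcal L$.*

Condition (5) says that the score $s_\theta$ is a particular multiple of $\gamma-\mathbb I_{\{x\le\theta\}}$. All information about a small change in the order is then contained in whether a stockout occurs.

### 3.2 The Laplace Case

We first study $G(q,x)=\Lambda(x-q)$. In this case the differences $(X_k-X_1)_{2\le k\le n}$ are independent of $X_1$, and they have density

$$p_n=(\gamma\bar\gamma)^{n-1}\exp\Big(-\sum_{k=1}^{n-1}\ell(X_{k+1}-q_k)\Big). \tag{6}$$

Let $L_n(\vartheta):=\sum_{k\le n}\ell(X_k-\vartheta)$, and let $D_{n,i}:=X_{i+1:n}-X_{i:n}$ be the $i$th gap. The slope of $L_n$ on that gap is $i-\gamma n$, so $q_n$ minimizes $L_n$. Telescoping gives

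$$\sum_{k=1}^{n-1}\ell(X_{k+1}-q_k)=L_n(q_n)+\sum_{k=1}^{n-1}\Delta_k,\qquad\Delta_k:=L_{k+1}(q_k)-L_{k+1}(q_{k+1})\ge0. \tag{7}$$

The analysis rests on an exact description of the gaps.

**Lemma 2** *Let $G(q,x)=\Lambda(x-q)$ and $n\ge2$. Given the ordering of $X_1,\ldots,X_n$, the gaps $D_{n,i}$ are independent exponential variables. Their rates $c_{n,i}$ satisfy*

$$\min\{\gamma(n-i),\bar\gamma i\}\le c_{n,i}\le n,\qquad\mathbb E\Big(\max_ic_{n,i}-\gamma\bar\gamma n\Big)^+\le C\sqrt n\log n.$$

**Proof**

Define

$$w_k(x):=\gamma\,\mathbb I_{\{q_k\le x<X_{k+1}\}}+\bar\gamma\,\mathbb I_{\{X_{k+1}\le x<q_k\}},\qquad c_n(x):=\sum_{k=1}^{n-1}w_k(x).$$

Then $\int w_k=\ell(X_{k+1}-q_k)$. The function $c_n$ vanishes outside the range of the data. On the $i$th gap it has a constant value $c_{n,i}\le n$, which depends only on the ordering. Thus the sum in (6) equals $\sum_ic_{n,i}D_{n,i}$. For each ordering, the gaps are linear coordinates for the differences, with range $(0,\infty)^{n-1}$. This proves the first assertion.

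By (7), $\sum_ic_{n,i}D_{n,i}\ge L_n(q_n)$ for all values of the gaps. Letting all gaps except the $i$th tend to zero gives the lower bound on $c_{n,i}$.

For the last bound, fix $t>0$ and let $\Psi_k:=\int(e^{tc_k(x)}-1)\,dx$, so that $\Psi_1=0$. Given $X_1,\ldots,X_k$, the mean of $w_k(x)$ is at most $\gamma\bar\gamma$ for each $x$, because $q_k$ is the $\gamma$-quantile of $X_{k+1}$. The conditional mean of $\int w_k$ is $\int\ell\lambda=1$. Since $e^{tw}-1\le(e^t-1)w$ for $w\in[0,1]$, we obtain

$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k+(e^t-1)(\gamma\bar\gamma\,\mathbb E\Psi_k+1),\qquad\text{hence}\qquad\gamma\bar\gamma\,\mathbb E\Psi_n\le e^{n\gamma\bar\gamma(e^t-1)}.$$

Let $c_n^*:=\max_ic_{n,i}$. By the first assertion,

$$\mathbb E\Psi_n=\mathbb E\sum_i\frac{e^{tc_{n,i}}-1}{c_{n,i}}\ge\frac{\mathbb Ee^{tc_n^*}-1}n.$$

With $t=n^{-1/2}$, these bounds give $\mathbb E\exp\big(t(c_n^*-\gamma\bar\gamma n)^+\big)\le Cn$. Jensen's inequality finishes the proof. □

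Let $P^\circ$ and $Q^\circ$ be the laws of the infinite sequence $(X_k-X_1)_{k\ge2}$ under $P_G$ and under $\Lambda^\infty$.

**Theorem 2** *Let $G(q,x)=\Lambda(x-q)$.*

1. *The laws $P^\circ$ and $Q^\circ$ are mutually absolutely continuous, and the relative entropy $\mathrm{KL}(P^\circ\|Q^\circ)$ is finite.*
2. *For every probability measure $\pi$ with a positive density, $P_G$ and $\int\Lambda(\cdot-\vartheta)^\infty\,\pi(d\vartheta)$ are mutually absolutely continuous. In particular, the dependence is hidden on the whole sample space.*
3. *Suppose that the order is held at $q_0$ until $m$ observations have been collected, and that the IDP is followed thereafter. Then the law of $(X_k-X_1)_{k\ge2}$ converges to $Q^\circ$ in total variation as $m\to\infty$.*

**Proof**

Under $Q^\circ$, the first $n-1$ differences have density $\tilde p_n=(\gamma\bar\gamma)^n\int e^{-L_n(\vartheta)}d\vartheta$. Let $z_n:=p_n/\tilde p_n$. By (6) and (7),

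$$\log z_n=-\log(\gamma\bar\gamma)-\sum_{k=1}^{n-1}\Delta_k-\log I_n,\qquad I_n:=\int e^{-[L_n(\vartheta)-L_n(q_n)]}\,d\vartheta. \tag{8}$$

We show that the logarithmic growth of the last two terms cancels in expectation under $P_G$.

Consider $\Delta_k$ first. Let $e_k:=r_k-\gamma k\in[0,1)$.

- If $e_k\ge\gamma$, then $r_{k+1}=r_k$. The decision changes only on $E_k:=\{X_{k+1}<q_k\}$, which has probability $\gamma$.
- If $e_k<\gamma$, then $r_{k+1}=r_k+1$. The decision changes only on $E_k:=\{X_{k+1}>q_k\}$, which has probability $\bar\gamma$.

In either case the decision moves across gap $r_k$ of the first $k+1$ observations, on which $L_{k+1}$ has slope $e_k-\gamma$. Thus

$$\Delta_k=|e_k-\gamma|\,\mathbb I_{E_k}D_{k+1,r_k},\qquad|e_k-\gamma|\,P_G(E_k)=\ell(e_k-\gamma).$$

The event $E_k$ is determined by the ordering. We apply Lemma 2 and the inequality $1/x\ge1/a-(x-a)^+/a^2$, with $a=\gamma\bar\gamma(k+1)$. This gives

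$$\mathbb E\Delta_k=|e_k-\gamma|\,\mathbb E\frac{\mathbb I_{E_k}}{c_{k+1,r_k}}\ge\frac{\ell(e_k-\gamma)}{\gamma\bar\gamma(k+1)}-C\frac{\log(k+1)}{k^{3/2}}.$$

In the two cases above, $e_{k+1}$ equals $e_k-\gamma$ and $e_k+\bar\gamma$ respectively. In both, direct substitution shows that

$$\ell(e_k-\gamma)=\tfrac12\gamma\bar\gamma+\tfrac12e_{k+1}(1-e_{k+1})-\tfrac12e_k(1-e_k).$$

Summation by parts now yields

$$\sum_{k=1}^{n-1}\mathbb E\Delta_k\ge\tfrac12\log n-C. \tag{9}$$

Next consider $I_n$ for large $n$. Let $j:=\lceil\sqrt n\rceil$ and $T:=X_{r_n+j:n}-q_n$. The slope of $L_n$ on $[q_n,q_n+T]$ is at most $j$, so $I_n\ge Te^{-jT}$. Given the ordering, $T$ is a sum of $j$ independent exponential variables with rates in $[\gamma\bar\gamma n/2,n]$. Therefore $\mathbb ET\le2j/(\gamma\bar\gamma n)$ and $\mathbb E[1/T]\le n/(j-1)$. It follows that

$$\mathbb E[-\log I_n]\le\log\mathbb E[1/T]+j\,\mathbb ET\le\tfrac12\log n+C. \tag{10}$$

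By (8)–(10), $\sup_n\mathbb E\log z_n<\infty$. Hence $z_n$ is a uniformly integrable $Q^\circ$-martingale. Its limit $z_\infty$ is the density of $P^\circ$ with respect to $Q^\circ$, and $\mathrm{KL}(P^\circ\|Q^\circ)<\infty$.

Permuting the first $m$ observations leaves $\tilde p_n$ and $q_n$ unchanged for $n\ge m$. It therefore multiplies $z_n$ by a positive factor that does not depend on $n\ge m$. So the event $\{\liminf z_n>0\}$ is invariant under finite permutations. It has positive probability under $\Lambda^\infty$, and by the Hewitt–Savage law it has probability one. This proves the first statement.

Under both $P_G$ and the mixture in the second statement, $X_1$ has a positive conditional density given the differences. The differences have laws $P^\circ$ and $Q^\circ$ respectively. The second statement thus follows from the first.

In the third statement, the law of the differences has density $z_\infty/z_m$ with respect to $Q^\circ$. This density tends to 1 almost surely, and Scheffé's lemma applies. □

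**Remark:** By the second statement, $q_n$ converges w.p.1, and its limit has a positive density. By the third, after a long initial sample, every level-$\alpha$ test based on the differences has power at most $\alpha+o(1)$, even with infinitely many further observations. This includes all rank tests.

Up to a change of scale, this example accounts for every interval of Laplace points.

**Proposition 1** *Suppose that Assumption 1 holds, and let $I\subset\mathcal L$ be an open interval. Then there is an increasing diffeomorphism $A$ of $\mathbb R$ such that*

$$G(q,x)=\Lambda(A(x)-A(q))\quad\text{for all }q\in I,\ x\in\mathbb R. \tag{11}$$

*Moreover, the dependence is hidden on the event that $q_n$ converges to a point of $\operatorname{int}\mathcal L$.*

**Proof**

We have $\lambda(\Lambda^{-1}(u))=\gamma\bar\gamma\min\{u/\gamma,(1-u)/\bar\gamma\}$. Hence (5) gives

$$\partial_q\Lambda^{-1}(G(q,x))=-\frac{g(q,q)}{\gamma\bar\gamma}\quad\text{for }q\in I,$$

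which does not depend on $x$. Fix $q_*\in I$ and let $A(x):=\Lambda^{-1}(G(q_*,x))$. Then $\Lambda^{-1}(G(q,x))-A(x)$ is a function of $q$ alone. Setting $x=q$ shows that it equals $-A(q)$, which proves (11).

Let $G'$ be defined by the right side of (11) for all $q\in\mathbb R$. Under $P_{G'}$, the sequence $A(X_n)$ is the process of Theorem 2. So $P_{G'}$ is absolutely continuous with respect to a mixture of i.i.d. laws. On the event $\{q_n\in I\text{ for all }n\ge m\}$, the law $P_G$ equals $P_{G'}$ multiplied by the finite likelihood ratio of the first $m$ observations. Take the union over $m$ and over the countably many components $I$ of $\operatorname{int}\mathcal L$. □

### 3.3 The Flat Case

From here on we use the martingales

$$M_n(x):=\sum_{k=1}^n\big(\mathbb I_{\{X_k\le x\}}-G(q_{k-1},x)\big).$$

**Proposition 2** *Under Assumption 1, the dependence is hidden on the event that $q_n$ converges to a point of $\mathcal Z$.*

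**Proof**

At a flat point $\theta$, the function $q\mapsto G(q,q)$ has derivative $g(\theta,\theta)>0$. So flat points are isolated fixed points, and $\mathcal Z$ is countable. It suffices to fix $\theta\in\mathcal Z$ and work on $\{q_n\to\theta\}$.

Let $F:=G(\theta,\cdot)$ and $y_n:=|q_n-\theta|$. Since $s_\theta=0$, both $d(G(q_n,\cdot),F)$ and $\sup_x|G(q_n,x)-F(x)|$ are $O(y_n^{1+\eta})$. Choose $p$ with $1/(2+2\eta)<p<1/2$.

By Azuma's inequality and the Borel–Cantelli lemma, w.p.1 we have $M_n(x)=O(n^{1-p})$ uniformly over the grid $x=\theta+j/n$, $|j|\le n$. On this grid,

$$|\hat H_n(x)-F(x)|=O\Big(n^{-p}+\frac1n\sum_{k<n}y_k^{1+\eta}\Big).$$

The right side tends to zero, and the density of $F$ is bounded below on $[\theta-1,\theta+1]$. So the same bound holds for $y_n$. Since $y_k^\eta\to0$, there is a finite random $K$ such that

$$y_n\le Kn^{-p}+\frac1{4n}\sum_{k=1}^{n-1}y_k\quad\text{for all }n\ge1.$$

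Induction gives $y_n\le2Kn^{-p}$, because $\sum_{k=1}^{n-1}k^{-p}\le2n^{1-p}$. Thus $\sum_nd^2(G(q_n,\cdot),F)<\infty$. The Hellinger criterion, with $P=P_G$ and $Q=F^\infty$, completes the proof. □

### 3.4 The Remaining Cases

Suppose that the ranks produced by the IDP obey all the usual laws of an i.i.d. sequence. Then the oscillations of $M_n$ can be computed in two ways: from those laws, and from its martingale property under $P_G$. We show that the two answers agree only at flat points and Laplace points.

We first record the laws that we need. For the uniform variables of Section 2.2, let

$$Y_n:=V_n-\gamma,\qquad S_n(u):=\sum_{k\le n}(\mathbb I_{\{U_k\le u\}}-u),\qquad\omega_n:=\sqrt{2n\log\log n}.$$

Let $\Gamma(u,v):=\min\{u,v\}-uv$ and $\sigma^2(u,v):=\Gamma(u,u)+2\Gamma(u,v)+\Gamma(v,v)$.

**Lemma 3** *There is a Borel set $\Omega_0$ of probability one on which $(U_i)$ has the following properties.*

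1. *The $U_i$ are distinct and dense in $(0,1)$, and $Y_n=O(\omega_n/n)$.*
2. *For all $u,v\in(0,1)$ and $b\in\mathbb R$,*
$$\limsup_{n\to\infty}\frac{S_n(u)+S_n(v)-b\sum_{k\le n}Y_k}{\omega_n}=\Big(\sigma^2(u,v)+2b\big[\Gamma(u,\gamma)+\Gamma(v,\gamma)+\gamma\bar\gamma b\big]\Big)^{1/2}. \tag{12}$$
3. *$\sum_kY_k^2=\infty$, and $\sum_{k\le n}Y_k(\mathbb I_{\{U_{k+1}\le\gamma\}}-\gamma)=o\big(\sum_{k\le n}Y_k^2\big)$.*

**Proof**

Bahadur (1966) shows that $Y_n=-S_n(\gamma)/n+O(n^{-3/4}\log n)$ w.p.1. The first property follows from the law of the iterated logarithm (LIL). In particular, $\sum_{k\le n}|Y_k|=O(\omega_n)$.

Fix $u,v,b$. Up to $o(\omega_n)$, the numerator in (12) is $S_n(u)+S_n(v)+b\sum_{k\le n}S_k(\gamma)/k$. We use the functional LIL (Strassen, 1964; Berning, 1979). For bounded centered i.i.d. vectors with covariance $\Sigma$, it states that the interpolated partial sum paths on $[0,1]$, divided by $\omega_n$, are w.p.1 relatively compact in the uniform norm. Their limit set is $\{\Sigma^{1/2}w:w(0)=0,\ \int_0^1|w'|^2\le1\}$.

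Apply this to the centered pair formed by $\psi:=\mathbb I_{\{U\le u\}}+\mathbb I_{\{U\le v\}}$ and $\zeta:=\mathbb I_{\{U\le\gamma\}}$. Use the continuous functional $(x_1,x_2)\mapsto x_1(1)+b\int_\varepsilon^1x_2(t)\,dt/t$. Its maximum over the limit set is

$$\Big(\int_0^1\operatorname{Var}\big[\psi-b\zeta\log\max\{t,\varepsilon\}\big]\,dt\Big)^{1/2}.$$

By the ordinary LIL, the omitted terms with $k\le\varepsilon n$ change the upper limit by at most $C|b|\sqrt\varepsilon$. Let $\varepsilon\to0$. Since $\int_0^1\log(1/t)\,dt=1$ and $\int_0^1\log^2t\,dt=2$, we obtain (12) for all rational $u,v,b$.

The LIL for the empirical process (Finkelstein, 1971) implies that, w.p.1,

$$\limsup_n|S_n(u)-S_n(u')|/\omega_n\le|u-u'|^{1/2}\quad\text{for all }u,u'.$$

Together with $\sum_{k\le n}|Y_k|=O(\omega_n)$, this extends (12) to all $u,v,b$.

Finally, $\sum Y_k^2=\infty$ by Lemma 1 with $h=\delta^2$. The last assertion follows from the martingale strong law. That law states that a square-integrable martingale whose predictable quadratic variation is at most a nondecreasing predictable sequence $A_n$ is $o(A_n)$ w.p.1 on $\{A_n\to\infty\}$. □

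For distinct observations, let $R_n:=n\hat H_n(X_n)$ be the $n$th sequential rank. For continuous i.i.d. data, the sequence $(R_n)$ has the uniform product law $\nu$ on $\prod_n\{1,\ldots,n\}$. Each $\hat H_n(X_i)$ with $i\le n$ is a function of $R_1,\ldots,R_n$. Call a rank sequence *typical* if all the limits

$$U_i:=\lim_{n\to\infty}\hat H_n(X_i) \tag{13}$$

exist and $(U_i)\in\Omega_0$. For i.i.d. uniform data, (13) recovers the data w.p.1. Hence the typical sequences form a Borel set of $\nu$-measure one.

**Lemma 4** *Suppose that Assumption 1 holds. Then, $P_G$-almost surely on the event that the ranks are typical, $q_n$ converges to a point of $\mathcal Z\cup\mathcal L$. Moreover, for each given $\theta\in\mathcal L$, the probability that the ranks are typical and $q_n\to\theta$ is zero.*

**Proof**

The observations are distinct w.p.1. Suppose that their ranks are typical, and define $U_i$ by (13). The $U_i$ are distinct, so they have the same ordering as the $X_i$. Hence $q_n=X_i$ if and only if $V_n=U_i$.

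*Convergence.* Choose $i,j$ with $U_i<\gamma<U_j$. Since $V_n\to\gamma$, we have $X_i<q_n<X_j$ eventually. So $(q_n)$ is bounded. As $g$ is positive and continuous, the conditional Borel–Cantelli lemma shows that the observations are then dense in $\mathbb R$.

If $q_n$ did not converge, there would be two observations $X_i<X_j$ strictly between its lower and upper limits. Then $V_n<U_i$ infinitely often and $V_n>U_j$ infinitely often, which is impossible. Thus $q_n\to\theta$ for some random $\theta$.

Let $F:=G(\theta,\cdot)$. Since $M_n(a)=o(n)$ for all rational $a$, we have $\hat H_n\to F$ uniformly. Therefore

$$U_i=F(X_i),\qquad V_n=F(q_n),\qquad F(\theta)=\gamma.$$

*Two evaluations of one limit.* Let $\beta(x):=\dot G(\theta,x)/g(\theta,\theta)$. Since $Y_k=F(q_k)-F(\theta)$, for each $x$ we have

$$G(q_k,x)-F(x)=\beta(x)Y_k+o(|Y_k|). \tag{14}$$

Let $a,a'$ be rational, and put $u:=F(a)$, $v:=F(a')$ and $b:=\beta(a)+\beta(a')$. By (14) and $\sum_{k\le n}|Y_k|=O(\omega_n)$,

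$$M_n(a)+M_n(a')=S_n(u)+S_n(v)-b\sum_{k\le n}Y_k+o(\omega_n). \tag{15}$$

The left side is a $P_G$-martingale with bounded increments. For such a martingale, with predictable quadratic variation $A_n$, the upper limit after division by $\sqrt{2A_n\log\log A_n}$ equals 1 w.p.1 on $\{A_n\to\infty\}$ (Stout, 1970; Freedman, 1975). Here $A_n/n\to\sigma^2(u,v)>0$. So the left side of (15), divided by $\omega_n$, has upper limit $\sigma(u,v)$.

The right side is evaluated by (12). That identity holds for all parameter values simultaneously, so it applies to the random values $u,v,b$. Comparing the two answers gives

$$\big(\beta(a)+\beta(a')\big)\big(\kappa(a)+\kappa(a')\big)=0,\qquad\text{where }\kappa(x):=\Gamma(F(x),\gamma)+\gamma\bar\gamma\beta(x). \tag{16}$$

Taking $a=a'$ shows that $\beta(a)\kappa(a)=0$ for every rational $a$. If $\beta(a)\ne0$ and $\kappa(a')\ne0$, then the product in (16) would equal $\beta(a)\kappa(a')\ne0$. Hence one of the continuous functions $\beta$ and $\kappa$ vanishes identically. If $\beta\equiv0$, then $\theta\in\mathcal Z$. Since $\Gamma(u,\gamma)=\min\{\bar\gamma u,\gamma(1-u)\}$, the condition $\kappa\equiv0$ is exactly (5).

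*A given Laplace point.* Now let $\theta\in\mathcal L$ be deterministic, and let $F:=G(\theta,\cdot)$. The sequence $F(q_k)-\gamma$ is adapted, and it equals $Y_k$ on the event in question. On that event, the martingale strong law under $P_G$ gives

$$\sum_{k\le n}Y_k\big(\mathbb I_{\{X_{k+1}\le\theta\}}-G(q_k,\theta)\big)=o\Big(\sum_{k\le n}Y_k^2\Big).$$

Subtracting this from the third property in Lemma 3, we get $\sum_{k\le n}Y_k(G(q_k,\theta)-\gamma)=o(\sum_{k\le n}Y_k^2)$. By (14), this forces $\beta(\theta)=0$. But (5) gives $\beta(\theta)=-1$. □

We can now state the main result. Let $B_0$ be the event that $q_n$ converges to a point of $\mathcal Z\cup\operatorname{int}\mathcal L$. Let $B_1$ be the event that $q_n$ converges to a point of $\mathcal Z\cup\mathcal L$.

**Theorem 3** *For each $\gamma,\alpha\in(0,1)$ there is a sequential test of level $\alpha$ that uses only the ranks, such that the following statements hold for every $q_0$ and every $G$ satisfying Assumption 1.*

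1. *The dependence is hidden on $B_0$.*
2. *The test rejects $P_G$-almost surely outside $B_1$.*
3. *If $\mathcal L\setminus\operatorname{int}\mathcal L$ is countable, then the test rejects $P_G$-almost surely outside $B_0$. In that case the dependence is hidden on $B_0$ and exposed on its complement.*

**Proof**

The first statement combines Propositions 1 and 2.

The atypical rank sequences form a $\nu$-null set. By outer regularity, they lie in a set $O$ that is open in the product topology and has $\nu(O)\le\alpha$. Let the test reject at the first $n$ for which $X_1,\ldots,X_n$ are distinct and every continuation of $(R_1,\ldots,R_n)$ belongs to $O$.

To check the level under an arbitrary $F^\infty$, write $X_i=F^{-1}(U_i)$ with i.i.d. uniform $U_i$. Distinct observations have the same ranks as the corresponding $U_i$. So rejection implies that the rank sequence of $(U_i)$ lies in $O$, and this has probability at most $\alpha$.

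Under $P_G$ there are no ties. Since $O$ is open, the test rejects in finite time whenever the ranks are atypical. The second and third statements now follow from the two assertions of Lemma 4. □

## 4 Hidden Error vs. Lost Profit

We return to the location model of Lee et al. (2009), in which demand is $\mu(q)+Z$. Let $Z$ have distribution $F_Z$ and density $f_Z$. By adding a constant to $\mu$, we may assume that $F_Z(0)=\gamma$. The fixed points are then the solutions of $\mu(q)=q$.

**Corollary 1** *Suppose that Assumption 1 holds, that $\mu$ is differentiable, and that $\{q:\mu(q)=q\}$ has a countable boundary. The dependence is hidden on the event that $q_n$ converges to a fixed point $\theta$ for which either*

1. *$\mu'(\theta)=0$, or*
2. *$\mu(q)=q$ in a neighborhood of $\theta$, and $F_Z(z)=\Lambda(z/\sigma)$ for some $\sigma>0$.*

*It is exposed on the complement of this event.*

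**Proof**

At a fixed point, $\dot G(\theta,x)=-\mu'(\theta)f_Z(x-\theta)$. So $\theta$ is flat if and only if $\mu'(\theta)=0$. Condition (5) becomes

$$\mu'(\theta)f_Z(z)=f_Z(0)\min\{F_Z(z)/\gamma,\,(1-F_Z(z))/\bar\gamma\}.$$

Setting $z=0$ gives $\mu'(\theta)=1$. The remaining differential equation has the unique solution $F_Z(z)=\Lambda(z/\sigma)$, with $\sigma=\gamma\bar\gamma/f_Z(0)$.

Hence $\mathcal L$ is empty unless $F_Z$ has this form. If it does, then $\mathcal L=\{q:\mu(q)=q,\ \mu'(q)=1\}$, which has the same interior as the set of fixed points. Apply Theorem 3. □

Let the price, unit cost and salvage value be $r>c>v$, so that $\gamma=(r-c)/(r-v)$. If $Z$ is integrable, the true expected profit is

$$z(q)=(r-c)q-(r-v)\,\mathbb E\big(q-\mu(q)-Z\big)^+.$$

At a fixed point its derivative is

$$z'(\theta)=(r-c)-(r-v)\gamma\big(1-\mu'(\theta)\big)=(r-c)\mu'(\theta).$$

The two hidden cases are therefore very different. In the first, the limit decision satisfies the true first-order condition. In the second, each additional unit near the limit would earn the full margin $r-c$. If $\mu(q)=q$ for all $q$, the profit that is given up is unbounded. Under the assumptions of Corollary 1, every other nonzero marginal profit at the limit is eventually accompanied by a rejection of the model.

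**Remark:** Exposure can take very long. Let $\gamma=1/2$ and $q_0=0$, and let demand be $\rho q+Z$ with $Z$ standard normal and $\rho\ne0$. By Corollary 1, the dependence is exposed w.p.1. Under $F_Z^\infty$, however, the sample median satisfies $\mathbb Eq_k^2\le C/k$. On the first $n\ge2$ observations, the relative entropy of $F_Z^\infty$ with respect to $P_G$ is thus

$$\tfrac12\rho^2\sum_{k<n}\mathbb Eq_k^2\le C\rho^2\log n.$$

By Pinsker's inequality, a test of level $\alpha$ rejects by time $n$ with probability at most $\alpha+C|\rho|\sqrt{\log n}$. Any fixed power above $\alpha$ therefore requires a number of periods that is exponential in $\rho^{-2}$.

## 5 Conclusions

At a fixed point of the IDP, the limiting empirical distribution agrees with the decision maker's model. We have shown that, for smooth families of positive densities, the order in which the observations arrived usually does not. Under the countability condition of Theorem 3, there are exactly two exceptions. Either the dependence vanishes to first order at the limit, or demand near the limit is, on some scale, the order plus noise whose negative log-density is the newsvendor's cost up to a constant.

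Some questions remain. We have not classified limits in $\mathcal L\setminus\operatorname{int}\mathcal L$ when that set is uncountable. Our rank test comes from a measure-theoretic argument, and an explicit version with an optimal detection time would be useful. Finally, condition (5) implies that the sample quantile is an efficient estimator of $q$ in the family $G(q,\cdot)$ at $\theta$. It is natural to ask whether efficiency also characterizes hidden dependence for other decision rules and for vector decisions.
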